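# On-Policy Full Gradient DQN: A Sharp Threshold and a Globally Convergent Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full Gradient DQN (FG-DQN) differentiates the Bellman error through the target. Its convergence theory assumes a fixed sampling policy, and the $\epsilon$-greedy case was left open. We show that with a lookup table and discount factor $\gamma$, the basic $\epsilon$-greedy scheme converges on every communicating Markov decision process if and only if $\gamma(1+\gamma)\le(1-\epsilon)(1-\gamma)$. Beyond this threshold it can oscillate forever, even if updates are drawn from a replay memory of any fixed size. We then draw updates from the whole history. For every $\gamma$, and on continuous state spaces without double sampling, this makes the greedy policies optimal up to an approximation error that vanishes as the network is widened. That result needs a recurrence condition and, for nonlinear parametrizations, bounded iterates.

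**AMS subject classification:** Primary 93E35, Secondary 62L20, 68T05, 90C40

## 1 Introduction

Tabular Q-learning converges however the actions are chosen, provided that exploration is sufficient [18]. Finite-time bounds for its on-policy versions are now available [17]. This robustness is lost under function approximation, and in particular in DQN [12]. Baird [2] proposed descending the Bellman error itself. His residual gradient algorithm is the standard example of a value-based method that is stable with any approximator, but it needs two independent successors of each state-action pair.

Avrachenkov, Borkar, Dolhare and Patil [1] replaced the second successor by an average over past transitions from the same pair. They analyzed the convergence of the resulting scheme, FG-DQN, to critical points of the Bellman error, for a finite state space and a fixed sampling policy. They also reported good performance on a continuous problem under $\epsilon$-greedy exploration, and asked for an on-policy theory.

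The difficulty is that the sampling law moves with the parameter, so the iteration is no longer a gradient scheme. Baird and Moore [3] compensate for this with a likelihood ratio term. Later work treats average rewards [15], and the stationary points of the Bellman error under fixed weights [10]. Wang and Ueda [19] found that $\epsilon$-greedy residual gradient learning can be slow. Actual failures of on-policy learning are known for semi-gradient methods with function approximation [8, 9, 11]. To our knowledge, it was not known whether the full gradient method converges on-policy even with a lookup table.

In this work we settle the tabular question, and then give a remedy that applies well beyond tables.

- If $\gamma(1+\gamma)\le(1-\epsilon)(1-\gamma)$, the basic tabular scheme converges to the optimal Q-values (Theorem 1).
- Otherwise there is a finite problem on which its error stays bounded away from zero and its greedy policy changes infinitely often (Theorem 2). This covers every $\epsilon\in(0,1)$ once $\gamma\ge\sqrt2-1$. So the gradient of the target, introduced for the sake of stability, can destroy convergence where Q-learning has it.
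- If the transition to be updated is drawn from the whole history, the Bellman error is eventually no larger than an approximation error of the network (Theorem 3). This holds for arbitrary adaptive exploration, on compact state spaces. Corollary 1 turns it into a bound on the greedy policies.

In contrast with the neural Q-learning guarantees of [5, 20], Theorem 3 needs no fixed behavior policy, no condition linking that policy to $\gamma$, and no confinement near the initialization.

## 2 Full Gradient DQN

### 2.1 The model

Until Section 4 the state space $S$ and the action space $A$ are finite. At the pair $z=(x,u)$ the reward is $r(z)$ and the chain moves to $y$ with probability $p(y|z)$. With the remaining probability $1-\sum_yp(y|z)$ the episode ends and the chain restarts from a fixed law. This covers both the continuing and the episodic models of [1].

Write $Z_n=(X_n,U_n)$. Let $I_n=0$ if the episode ends at time $n$, and $I_n=1$ otherwise. The Markov decision process (MDP) is *communicating* if the chain with restarts is irreducible under uniformly random actions.

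Fix $\gamma,\epsilon\in(0,1)$. Let $Q^\pi$ denote the Q-values of a stationary randomized policy $\pi$, and $Q^*$ the optimal ones. For a parametrized family $Q(z;\theta)$, put $V(y;\theta)=\max_vQ(y,v;\theta)$ and define the *residual*
$$\delta(z;\theta)=r(z)+\gamma\sum_yp(y|z)V(y;\theta)-Q(z;\theta).$$
Stepsizes are always positive and nonincreasing, with
$$\sum_na(n)=\infty,\qquad\sum_na(n)^2<\infty,\qquad a(n+1)/a(n)\to1.$$

### 2.2 The on-policy scheme

For $k\le n$, estimate the residual at $Z_k$ by
$$d_{n,k}(\theta)=r(Z_k)+\gamma\,\mathrm{average}\{I_lV(X_{l+1};\theta):l\le n,\ Z_l=Z_k\}-Q(Z_k;\theta).\tag{1}$$
With replay memory $M$, draw $k$ uniformly from the last $M$ indices up to $n$. Let $v_n$ be the first maximizer of $Q(X_{k+1},\cdot\,;\theta_n)$, and set
$$\theta_{n+1}=\theta_n-a(n)\Big(d_{n,k}(\theta_n)\big(\gamma I_k\nabla Q(X_{k+1},v_n;\theta_n)-\nabla Q(Z_k;\theta_n)\big)+\xi_{n+1}\Big).\tag{2}$$
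The extraneous noise $\xi_n$ is i.i.d., bounded and centered, and may be zero. The *basic scheme* has $M=1$. It is the iteration analyzed in [1].

With probability $\epsilon$ the action $U_n$ is uniform on $A$. Otherwise it is the first maximizer of $Q(X_n,\cdot\,;\theta_{n-1})$, which in the basic scheme is the action $v_{n-1}$ already computed.

A *lookup table* has $Q(z;\theta)=\theta(z)$. We then write $Q_n$ for $\theta_n$.

## 3 The issues with on-policy learning

A tabular update changes two entries. It corrects the current entry, and it also *pushes* the greedy entry of the next state in the opposite direction. The first theorem says when the corrections prevail.

**Theorem 1** Suppose $\gamma(1+\gamma)\le(1-\epsilon)(1-\gamma)$. On every communicating MDP, the basic scheme with a lookup table satisfies $Q_n\to Q^*$ a.s.

**Proof:** Let $g'=1-\epsilon+\epsilon/|A|$. The hypothesis gives
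$$\beta:=\gamma+\gamma(1+\gamma)/g'<1.$$
After any history, each pair is visited within $|S|+1$ steps with probability bounded below. Hence $\sum_na(n)1\{X_n=x\}=\infty$ a.s. for every $x$, and the empirical transition probabilities in (1) converge to $p$.

Write $d_n=d_{n,n}(Q_n)$ and let $e_z$ be the coordinate vectors. Postpone each push by one step, by setting
$$\tilde Q_n=Q_n+\gamma a(n-1)I_{n-1}d_{n-1}e_{X_n,v_{n-1}}.$$
Then
$$\tilde Q_{n+1}=\tilde Q_n+a(n)d_ne_{Z_n}-\gamma a(n-1)I_{n-1}d_{n-1}e_{X_n,v_{n-1}}-a(n)\xi_{n+1}.$$
For large $n$, both $Q_n$ and $Q_{n-1}$ are within $O(a(n))(1+\|\tilde Q_n\|)$ of $\tilde Q_n$.

Let $\varphi_n$ be the conditional law of $U_n$ given the past. Thus $\varphi_n\ge\epsilon/|A|$ and $\varphi_n(v_{n-1})=g'$. Put $b_n(x,u)=a(n)\varphi_n(u)1\{X_n=x\}$. If $\xi\equiv0$, the recursion reads, coordinatewise,
$$\tilde Q_{n+1}=(1-b_n)\tilde Q_n+b_n(H_n\tilde Q_n+w_n+u_n),$$
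where
$$H_nQ(x,u)=Q(x,u)+\delta(x,u;Q)-\frac\gamma{g'}1\{u=v_{n-1}\}I_{n-1}\delta(Z_{n-1};Q).$$
Here $w_n$ is a martingale difference of size $O(1+\|\tilde Q_n\|)$, and $u_n=o(1+\|\tilde Q_n\|)$ a.s.

The Bellman contraction gives $|Q+\delta-Q^*|\le\gamma\|Q-Q^*\|_\infty$ and $|\delta|\le(1+\gamma)\|Q-Q^*\|_\infty$. Therefore $\|H_nQ-Q^*\|_\infty\le\beta\|Q-Q^*\|_\infty$, and (P1) of the Appendix applies.

For general $\xi$, define $Y_0=0$ and $Y_{n+1}=(1-b_n)Y_n-a(n)\xi_{n+1}$. By (P2), $Y_n\to0$ a.s. The same argument applies to $\tilde Q_n-Y_n$, with a further $O(\|Y_n\|)$ included in $u_n$. $\Box$

Although this is a worst-case estimate, its threshold is exact.

**Theorem 2** Suppose $\gamma(1+\gamma)>(1-\epsilon)(1-\gamma)$. There are a communicating MDP with episodes of bounded length, a state $y_0$ and a nonempty open set of initial tables with the following property. For all $M\ge1$ and $\kappa>0$, if $\sum_na(n)^2$ is small enough, then with probability at least $1-\kappa$:

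1. $\|Q_n-Q^*\|_\infty>\gamma^2/2$ for all $n$;
2. the greedy action at $y_0$ is optimal infinitely often and suboptimal infinitely often.

The same holds if $U_n$ is chosen using $\theta_n$ in place of $\theta_{n-1}$.

For example, one may take $a(n)=1/(n+n_0)$ with $n_0$ large.

The proof occupies the rest of this section. While a bad action is greedy at $y_0$, the predecessors of $y_0$ learn values that are too low. We call them *batteries*. Once the good action is restored, the batteries have nonzero residuals. An *amplifier* turns these into a push that is strong enough to make the bad action greedy again. The greedy action at the initial state sends the episodes to these parts in the right order.

### 3.1 The limiting inclusion

Consider an acyclic episodic MDP in which every state can be reached from a single initial state $x_0$. Put $g=1-\epsilon$. A *mean path* is a locally Lipschitz path of tables such that, for a.e. $t$,
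$$\dot Q(x,u)=\mu(x,u)\delta(x,u)-\gamma\sum_z\mu(z)p(x|z)\delta(z)\,\sigma(u|z,x),\tag{3}$$
where
$$\mu(x,u)=f(x)\Big(g\,\vartheta(u|x)+\frac\epsilon{|A|}\Big),\qquad f(x_0)=1,\qquad f(x)=\sum_z\mu(z)p(x|z)\quad(x\ne x_0).$$
Here $\vartheta(\cdot|x)$ and $\sigma(\cdot|z,x)$ are arbitrary time-dependent probability vectors on the maximizers of $Q(x,\cdot)$. We call $f(x)$ the *flow* into $x$.

**Lemma 1** Let $\Sigma$ be a compact set of tables, let $O,O_1,O_2$ be open, and let $0<T_0<T_1$. Suppose that every mean path from $\Sigma$ lies in the interior of $\Sigma$ at some time in $[T_0,T_1]$, having stayed in $O$ and visited $O_1$ and $O_2$. If $Q_0\in\Sigma$ and $\sum_na(n)^2$ is small enough, then with probability at least $1-\kappa$ the iterates stay in $O$ and visit $O_1$ and $O_2$ infinitely often.

**Proof:** Consider $\xi_{n+1}$ and the indicators of the chosen pair, of the observed transition and of the replayed transition. Subtract from each its conditional expectation just before the relevant draw. This gives finitely many bounded martingale difference sequences.

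Fix $\eta>0$. If $\sum a(n)^2$ is small, Doob's inequality shows that with probability at least $1-\kappa/2$ all their $a(n)$-weighted sums over intervals are at most $\eta$.

Each pair has probability bounded below of occurring in each episode. So with probability at least $1-\kappa/2$, the empirical transition probabilities stay within $\eta$ of $p$ after a time $n_1$ that does not depend on the stepsizes. We may assume $(n_1+M)a(0)\le\eta$. By monotonicity of $a$, shifting indices by at most $M$ then changes any weighted sum of bounded terms by $O(\eta)$.

Take any sequence of sample paths satisfying these bounds with $\eta\to0$, each viewed from a time at which it lies in $\Sigma$. Interpolate on the time scale $\sum a(n)$. The updates have linear growth, so a subsequence converges locally uniformly, and the indicators converge weakly along a further subsequence.

The martingale bounds give (3) in the limit, except that the flows sum to one. The supports of $\vartheta$ and $\sigma$ are as stated because the tables converge uniformly. Since $1/|S|\le f(x_0)\le1$, a bi-Lipschitz time change makes the limit a mean path.

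The assumed properties of mean paths are open under uniform convergence. Hence, for small $\eta$, every visit to $\Sigma$ is followed by another, with the required behavior in between. $\Box$

### 3.2 An amplifier

A *network* consists of finitely many nodes with masses $m_i>0$, and an acyclic nonnegative matrix $P$ with row sums less than one. A *schedule* consists of piecewise constant intensities $w_i(t),e_i(t)\ge0$ on a bounded time interval. The node values $q_i$ evolve by
$$m_i\dot q_i=gf_i\delta_i-\gamma\sum_jgf_jP_{ji}\delta_j-\gamma e_i,\tag{4}$$
where
$$f_i=w_i+e_i+\sum_jgf_jP_{ji},\qquad\delta_i=\gamma\sum_jP_{ij}q_j-q_i.$$
Later a node will be a group of identical states, and its mass will measure their number. The flow $w_i$ starts directly at $i$. The flow $e_i$ arrives from an external predecessor whose residual is one.

With constant positive flows, (4) is the gradient flow of a strictly convex quadratic in the mass-weighted metric, so it is exponentially stable. At equilibrium, $\delta_i$ equals $\gamma/g$ times the flow-weighted mean residual of the predecessors of $i$, with direct starts counted as zero.

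**Lemma 2** If $\gamma(1+\gamma)>g(1-\gamma)$, there are networks and schedules that, starting from $q=0$, end with an arbitrarily large positive residual at some node $H$.

**Proof:** Call $s$ *attainable* if such final residuals can be made arbitrarily close to $s$. A single node shows that $0$ and $\gamma/g$ are attainable. By hypothesis we can fix $\ell$ so that $\Gamma=\gamma+\dots+\gamma^\ell$ satisfies
$$(\gamma/g)(1+2\Gamma)>1.$$
We claim that if $s$ and $s'$ are attainable, then so is
$$F(s,s')=(\gamma/g)\big(s+\Gamma(s-s')\big).$$

Take disjoint networks with output nodes $H,H'$ that nearly attain $s,s'$. Choose $\rho$ small and then $\beta$ much smaller. Add a chain of nodes $0,\dots,\ell$ of mass $\beta^2$, with
$$P_{l,l+1}=1-\rho,\qquad P_{H,l}=\beta\rho^{\ell-l}\ \ (l\ge0),\qquad P_{H',l}=\beta\rho^{\ell-l}\ \ (l\ge1).$$
Run the first schedule, and then start flow at $H$ with unit intensity for time $\sqrt\beta$. Next do the same with the second schedule and $H'$.

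While the first network is active, all flows in the chain are fixed multiples of $\beta f_H(t)$. The chain therefore follows a stable linear system that depends only on $\rho$, has input $\delta_H$, and runs at speed $f_H(t)/\beta$. While the second network is active, the same is true of nodes $1,\dots,\ell$, and node $0$ is frozen. Thus the chain stays bounded uniformly in $\beta$, and it perturbs the two networks by $O(\beta)$.

During the first interval of length $\sqrt\beta$, the first network moves by $O(\sqrt\beta)$. The chain runs for a time of order $\beta^{-1/2}$ and approaches equilibrium. All but a fraction $O(\rho)$ of the flow into each chain node comes from $H$, so each chain residual is close to $\gamma s/g$. Solving backwards along the chain shows that $q_0$ is close to $-(\gamma/g)(1+\Gamma)s$.

The second half leaves $q_0$ unchanged and brings $\gamma q_1$ close to $-(\gamma/g)\Gamma s'$. The final residual at node $0$ is thus arbitrarily close to $F(s,s')$, which proves the claim.

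Now iterate $(s,s')\mapsto(F(s,s'),F(s',s))$ from $(\gamma/g,0)$. The sum remains positive, and the difference is multiplied by $(\gamma/g)(1+2\Gamma)>1$. Hence $s\to\infty$. $\Box$

### 3.3 The decision process

Fix an amplifier from Lemma 2 whose final residual $s$ satisfies $\Lambda:=\gamma^2s\ge12/\gamma^3$. The constants
$$\zeta,\quad1/m_B,\quad1/N,\quad b,\quad1/\lambda,\quad1/W_0,\quad1/W,\quad m_\tau\tag{5}$$
are chosen in this order, each sufficiently small given its predecessors. Put $\phi=gb^2$, and define $w>0$ by
$$\gamma^2\phi\Lambda=5g^2(\phi+w).$$

**Nodes.** We use the following nodes, together with one extra state $y_0$. Probability that is not assigned ends the episode.

- The amplifier, with masses $gbm_i$. Its output $H$ also leads to $y_0$ and to $\chi$, with probability $b$ each.
- A battery $B_i$ of mass $m_B$ for each amplifier node $i$. It leads to $i$ with probability $b$, and to $y_0$ otherwise.
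- Two terminal nodes $\alpha$ and $\chi$, of masses $g^2(\phi+w)/\lambda$ and $g\phi/\lambda$.
- A timer of mass $m_\tau$, which leads to $\alpha$.

A node of mass $m$ consists of $\lceil Km\rceil$ states and is entered at a uniformly random one. In each of them, action 1 has reward zero and the transitions just described. The other actions are *idle*: they end the episode with a large negative reward $-R$.

At $y_0$, action 1 has reward zero and leads to $\alpha$. Action 2 has reward $-\gamma$ and leads to $\chi$. The others are idle. Thus $Q^*(x,1)=0$ in every node, and action 2 is suboptimal at $y_0$.

The *value* of a node is the average of $Q(x,1)$ over its states. We write $\alpha,\chi,B_i$ for the values of those nodes, and $\gamma\tau$ for the value of the timer.

**Regimes.** Call the point $(\alpha,\tau)$ *rising* if
$$\tau<-3,\qquad\text{or }\ \tau<-2\text{ and }\alpha>-4,\qquad\text{or }\ \tau<-1\text{ and }\alpha>-\tfrac12,$$
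and *falling* otherwise. We want the following start intensities.

| Regime | Region | Start intensities |
|---|---|---|
| 1 | rising, $\tau<-2$ | $W_0$ at $y_0$; $W$ at $\alpha$ and at $\chi$ |
| 2 | rising, $-2<\tau<-1-\zeta$ | as in regime 1, plus the schedule |
| 3 | rising, $\tau>-1-\zeta$ | $W_0$ at $y_0$; $W$ at $\alpha$; $b$ at $H$ |
| 4 | falling, $\tau>-1-\zeta$ | $w$ at $y_0$; $b$ at $H$ |
| 5 | falling, $-2<\tau<-1-\zeta$ | $W_0$ at $y_0$; $W$ at $\chi$ |
| 6 | falling, $\tau<-2$ | as in regime 5, plus $N$ at every battery |

The timer always has intensity $m_\tau/g$. For regime 2, rescale the amplifier's schedule to have duration $\log(2/(1+\zeta))$, and read it at time $\log(2/|\tau|)$. Start $B_i$ with intensity $e_i$, and amplifier node $i$ with intensity $gbw_i$.

**The initial state.** These intensities are constant on the rectangles of a finite grid with lines $\alpha=\alpha_k$ and $\tau=\tau_k$. The convex function
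$$\sum_k(\alpha-\alpha_k)_++\sum_k(\tau-\tau_k)_+$$
is a maximum of affine functions $h_j=c_j\alpha+c_j'\tau+c_j''$ with $c_j,c_j'\ge0$. The function $h_j$ is maximal exactly on the closed rectangle $j$.

Give $x_0$ one action $j$ for each rectangle, and make its other actions idle. Action $j$ has reward $\gamma\iota c_j''/K$, where $\iota$ is small. It leads to $\alpha$ with probability $\iota c_j/K$, and to the timer with probability $\iota c_j'/(\gamma K)$.

With probability $1/2$, action $j$ enters its own corridor of $L$ states. Every action advances along the corridor, with reward zero for action 1 and $-R$ for the others. The last state leads to the nodes and to $y_0$ with probabilities equal to the intensities of rectangle $j$ divided by $K$. The corridor thus transmits all its flow, but discounts the values behind it by $\gamma^L$.

This MDP is acyclic, and every state is reachable.

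### 3.4 The reduced equations

With (5) fixed, let $\iota\to0$ and $L,|A|,K\to\infty$, each fast enough in terms of the preceding ones. In this subsection $o(1)$ refers to this limit. We measure flows in units of $g/(2K)$ and time in units of $2K^2/g$.

We follow mean paths as long as all node values lie in $[-C,C]$. The large constant $C$, and the constants $C'$ and $R$, depend only on $\gamma$, $\epsilon$ and the amplifier.

Write $Q_1,Q_2$ for the two non-idle entries at $y_0$, and $V$ for their maximum. Their targets are
$$T_1=\gamma\alpha,\qquad T_2=\gamma(\chi-1).$$
Let $z_j$ collect $Q(x_0,j)$ and the entries of corridor $j$. Let $z_j^*$ be the value of $z_j$ at which all their residuals vanish, given the rest of the table.

Define $\Sigma$ by the following conditions.

1. The variables $\alpha,\chi,\tau,B_i$ and the amplifier values are within $\zeta$ of the *center*, at which $\tau=-5/2$, $B_i=-\gamma^2$, and the others are zero.
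2. Each entry $Q(x,1)$ in a node is within 1 of the node value, and each idle entry is within 1 of $-R$.
3. $\|z_j-z_j^*\|\le K^{-3/2}$ for every $j$.
4. $|Q_1|,|Q_2|\le C'$.

This set is compact and has nonempty interior. For large $R$, conditions 2–4 ensure that no action with reward $-R$ is greedy. We check that these three conditions persist, and are strict at positive times.

*Condition 2.* All states of a node receive the same push. So each deviation in condition 2 satisfies $\dot e=-c(t)e$ with $c(t)>0$.

*Condition 3.* In the original time scale,
$$\dot z_j=-\mu(x_0,j)D_j(z_j-z_j^*).$$
The matrix $D_j$ is symmetric, positive definite and independent of $K$. Indeed, this is the gradient flow of a positively weighted sum of squared residuals, and the map from $z_j$ to those residuals is triangular and invertible.

The vector $z_j^*$ depends on the node values and on $V$ with coefficients $O(1/K)$, and these move at speed $O(1/K)$. Hence
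$$\tfrac d{dt}\|z_j-z_j^*\|\le-c\|z_j-z_j^*\|+O(K^{-2}),$$
with constants independent of $K$. This proves persistence.

*Condition 4.* In the new units, (3) gives
$$K^{-1}\dot Q_u=f\pi_u(T_u-Q_u)-\gamma\sum_j\phi_j\delta_j\sigma_j(u),\qquad u=1,2.\tag{6}$$
Here $f$ is the flow into $y_0$, which is bounded below, and $\pi_u\ge\epsilon/|A|$. The sum runs over the predecessors of $y_0$, which send it the flows $\phi_j$.

Each $\delta_j$ is a bounded term plus a nonnegative multiple of $V$. Sum (6) over the maximizers, whose total probability is at least $g$, and use (P3). It follows that $V$ moves inward outside an interval determined by $C$ and $g$. An entry that is not maximal moves toward its target. So a large $C'$ suffices.

Condition 3 now gives
$$Q(x_0,j)=(\gamma\iota/K)\big(h_j(\alpha,\tau)+o(1)\big).$$
Away from regime boundaries, the start flows are therefore those in the table, up to $o(1)$. Near a boundary they are mixtures of those of the adjacent regimes. The pushes from $x_0$ and from the corridors are negligible.

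The node values are uniformly Lipschitz, so every sequence of mean paths from $\Sigma$ has a subsequence along which they converge uniformly. Summing (3) over a node shows that the limit obeys (4), with the term $\gamma e_i$ replaced by the pushes of the actual external predecessors. In particular,
$$\dot\tau=\alpha-\tau\quad\text{at all times.}\tag{7}$$

We need two facts about (6).

**(a)** In regimes 1 and 5, flow reaches the batteries and $H$ only through exploration at $x_0$. So the sum in (6) is at most $C_1/|A|$ in absolute value, where $C_1$ does not depend on $W_0$, $W$ or $m_\tau$. Also $f\pi_u\ge W_0\epsilon/(2|A|)$. After time $o(1)$, both entries $Q_u$ are therefore within $O(C_1/W_0)$ of their targets, however ties are resolved.

**(b)** Suppose $u$ is the unique maximizer. The other entry $Q_{u'}$ receives no push and tracks $T_{u'}$, since $K/|A|\to\infty$. The entry $Q_u=V$ relaxes at a rate of order $K$ to the unique solution $V_u$ of
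$$gf(T_u-V)=\gamma\sum_j\phi_j\delta_j.$$
For a mixture of two regimes, this solution lies between their two solutions. Hence $u$ remains the unique maximizer as long as $V_u>T_{u'}$ in the regimes traversed. In the limit, the successor of $u$ receives the flow $gf$ and the push $-\gamma^2\sum_j\phi_j\delta_j$. The successor of $u'$ receives nothing from $y_0$.

### 3.5 One cycle

Follow a limit path that starts within $\zeta$ of the center. Constants in $O(\zeta)$ depend only on $\gamma$, $\epsilon$ and the amplifier. The symbol $\approx$ denotes an error that can be made arbitrarily small compared with $\zeta$ by choosing the later constants in (5). Every change of intensities below occurs when $\tau$ crosses a grid line with nonzero speed, so no time is spent on a regime boundary.

*Regime 1.* The intensity $W$ dominates the other terms in the equations for $\alpha$ and $\chi$. After time $\approx0$ we have $\alpha\approx0$ and $\chi\approx0$. By (a), action 1 is the unique maximizer at $y_0$. By (7), $\tau$ rises with $\dot\tau\approx-\tau$.

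*Regime 2.* Since $W_0$ is large, $V_1\approx0$, whereas $T_2\approx-\gamma$. By (b), action 1 stays greedy. The batteries move by $O(1/m_B)$, and their residuals are
$$\gamma V-B_i+O(b)=\gamma^2+O(\zeta).$$
The timer runs through the schedule at the correct speed, up to an error $\approx0$. By linearity, the amplifier follows $\gamma^2$ times its trajectory in Lemma 2, up to $O(\zeta)$. At the end,
$$\delta_H=\Lambda+O(\zeta).\tag{8}$$
Regimes 3 and 4 will last for time $O(\zeta)$, and in them the amplifier moves at speed $O(1)$. So (8) holds throughout both.

*Regime 3.* Still $\alpha\approx0$ and $V_1\approx0$. The node $\chi$ now receives only the flow $\phi$ from $H$, so
$$\dot\chi=\lambda\big(-(\gamma/g)\delta_H-\chi\big).$$
Action 1 stays greedy. When $\tau$ reaches $-1$, we have $\chi=-\gamma\Lambda/g+O(\zeta)$, and hence $T_2<-12/\gamma$.

*Regime 4.* The equation for $\chi$ is unchanged. By (b) and the definition of $w$,
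$$\dot\alpha\approx\lambda(-5\delta_H/\Lambda-\alpha),\qquad V_1=\gamma\alpha-\frac{5g\,\delta_H}{\gamma\Lambda}>-\frac{11}\gamma>T_2.$$
So action 1 stays greedy, while $\alpha$ falls to $-5+O(\zeta)$ in time $\approx0$. By (7), $\tau$ returns to $-1$ only after $\alpha$ has passed below it. The path therefore stays in regime 4 until $\tau=-1-\zeta$, which takes time $\zeta/4+O(\zeta^2)$.

*Regime 5.* Since $W$ is chosen after $W_0$ and $\lambda$, the value $\chi$ returns to $\approx0$ while $\alpha$ moves by $\approx0$. Now $T_2\approx-\gamma$ and $T_1=-5\gamma+O(\zeta)$. By (a), action 2 becomes the unique maximizer. From then on, $\alpha$ receives flow only from the timer. Since $m_\tau$ is small, $\alpha$ stays at $-5+O(\zeta)$, and $\tau$ keeps falling.

*Regime 6.* Since $W_0$ is much larger than $N$, we have $V_2\approx-\gamma>T_1$. Action 2 stays greedy. Each battery relaxes at rate $gN/m_B$ to $\approx-\gamma^2$, so its residual decays from $O(\zeta)$ to $\approx0$.

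All amplifier flows are positive and proportional to $N$. By the stability noted after (4), the amplifier stays bounded and relaxes to $\approx0$. There is enough time for this, because $\tau$ takes time $\log(3/2)+O(\zeta)$ to fall from $-2$ to $-3$.

*Return.* The timer crosses $-3$, and regime 1 brings $\alpha$ back to $\approx0$. By (7), $\tau$ recrosses $-3$ only when $\alpha\ge-3$, so the path stays in regime 1. When $\tau=-5/2$, the path is at distance $\approx0$ from the center.

The cycle takes time $\log6+O(\zeta)$. Throughout it, $B_i=-\gamma^2+O(\zeta)$. All node values are bounded in terms of $\gamma$, $\epsilon$ and the amplifier, so they stay strictly inside $[-C,C]$ if $C$ is large.

**Proof of Theorem 2:** Let $O$ be the set of tables with all $B_i<-\gamma^2/2$. Let $O_u$ be the set on which $u$ is the unique maximizer at $y_0$.

Far enough along the limit of Section 3.4, every mean path from $\Sigma$ satisfies the hypothesis of Lemma 1, with a return time in $[1,3]$ in the new units. Otherwise a sequence of exceptional paths would have a limit contradicting the cycle just described.

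Fix such an MDP and apply Lemma 1. Both assertions follow, because $Q^*(x,1)=0$ in the batteries and only action 1 is optimal at $y_0$. $\Box$

## 4 FG-DQN with replay from the whole history

The oscillation requires the sampling weights to change as fast as the table. We now make them change more slowly, and allow general networks and state spaces.

Let $S$ be a compact metric space, with $A$ finite. Choose Borel partitions of $S$ whose mesh tends to zero, the $n$th having $o(n)$ cells. For finite $S$, use singletons. Modify the scheme as follows.

- In (2), draw $k$ uniformly from $\{0,\dots,n\}$.
- In (1), average over those $l\le n$ for which $U_l=U_k$ and $X_l$ lies in the same cell of the $n$th partition as $X_k$.
- Draw $v_n$ from $\pi_{n,\theta_n}(\cdot|X_{k+1})$, where $\pi_{n,\theta}(v|y)\propto e^{nQ(y,v;\theta)}$. This randomizes near-ties.

We make the following assumptions.

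**(C1)** The reward is continuous, and $z\mapsto p(\cdot|z)$ is continuous in total variation.

**(C2)** $Q$ and $\nabla Q$ are jointly continuous on $S\times A\times\mathbb R^d$.

**(C3)** $na(n)\to\infty$.

Let $\mu_n$ be the empirical law of $Z_0,\dots,Z_n$. Define the Bellman error and the approximation error by
$$\mathcal E(\theta,\mu)=\int\delta(z;\theta)^2\mu(dz),\qquad\eta=\sup_{\theta,\pi}\ \inf_{h\in\mathbb R^d}\big\|Q^\pi-Q(\cdot\,;\theta)-h\cdot\nabla Q(\cdot\,;\theta)\big\|_\infty.$$

**Theorem 3** Assume (C1)–(C3), and let the actions be chosen by any nonanticipative rule. Almost surely on the event $\sup_n\|\theta_n\|<\infty$,
$$\limsup_n\ \mathcal E(\theta_n,\mu_n)^{1/2}\le(1+\gamma)\eta.$$

**Proof:** It suffices to work on the event that the iterates stay in a fixed closed ball $\Theta$. Write $pF(z)=\int F(y)p(dy|z)$ and $P^\pi F(z)=\int\sum_v\pi(v|y)F(y,v)\,p(dy|z)$. Put
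$$G(\theta,\pi,\mu)=\int\delta(z;\theta)\,\big[(\gamma P^\pi-\mathrm{Id})\nabla Q(\cdot\,;\theta)\big](z)\,\mu(dz).$$
Let $G_n(\theta)$ be the mean of the expression multiplying $a(n)$ in (2), taken over $k$, $v_n$ and $\xi_{n+1}$.

*Step 1: the replay estimate.* We show that, a.s.,
$$\sup_{\theta\in\Theta}\|G_n(\theta)-G(\theta,\pi_{n,\theta},\mu_n)\|\to0.\tag{9}$$
Fix a continuous $F$. Sum $I_lF(X_{l+1})-pF(Z_l)$ over the indices $l\le n$ belonging to a given cell and action, and add the absolute values of these sums. The result is the maximum of $2^{o(n)}$ martingale sums with bounded increments, one for each choice of signs. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, it is $o(n)$ a.s.

The function $pF$ is uniformly continuous, and $\{V(\cdot\,;\theta):\theta\in\Theta\}$ is compact in $C(S)$. It follows that
$$\sup_{\theta\in\Theta}\ \frac1{n+1}\sum_{k\le n}|d_{n,k}(\theta)-\delta(Z_k;\theta)|\to0.$$
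So we may replace $d_{n,k}$ by $\delta(Z_k;\cdot)$ in $G_n$.

For fixed $n$ and $\theta$, the remaining difference in (9) is an average of bounded martingale differences. The policy $\pi_{n,\theta}$ is $O(n)$-Lipschitz in $\theta$, and the other factors are uniformly continuous. A net of mesh $n^{-2}$ in $\Theta$ has polynomial size, so the same two tools give (9).

*Step 2: the limiting dynamics.* Fix $T$, and consider windows of length $T$ on the time scale $\sum a(n)$. By (C3), a window starting at $n$ contains $o(n)$ steps. The empirical law thus changes by $o(1)$ in total variation during the window. The accumulated martingale noise also tends to zero, since $\sum a(n)^2<\infty$.

By (C1), there is a probability measure $\nu_0$ dominating all the $p(\cdot|z)$. From any sequence of windows going to infinity, extract a subsequence along which:

- the interpolated iterates converge uniformly to a Lipschitz path $\theta(t)$;
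- the empirical laws converge weakly to some $\mu$;
- the policies $\pi_{n,\theta_n}$ converge weak* in $L^\infty(dt\otimes\nu_0)$ to some $\pi_t$.

For a.e. $(t,y)$, the law $\pi_t(\cdot|y)$ is supported on the maximizers of $Q(y,\cdot\,;\theta(t))$. By (C1) and (C2), the integrands defining $G$ are equicontinuous in $z$, uniformly in $\pi$ and $\theta\in\Theta$. We may therefore replace the empirical laws by $\mu$. Since $G$ is affine and weak* continuous in $\pi$, we obtain
$$\dot\theta=-G(\theta,\pi_t,\mu)\quad\text{a.e.}$$
By (P3) and Fubini's theorem,
$$\frac d{dt}\mathcal E(\theta(t),\mu)=-2\|G(\theta(t),\pi_t,\mu)\|^2.\tag{10}$$

*Step 3: a lower bound on the gradient.* By (C1) and the Bellman equation, the functions $Q^\pi$ are uniformly bounded and equicontinuous. Fix $\eta'>\eta$. By compactness, there is a constant $D$ such that for every $\theta\in\Theta$ and every $\pi$, some $h$ with $\|h\|\le D$ satisfies
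$$h\cdot\nabla Q=Q^\pi-Q+e,\qquad\|e\|_\infty\le\eta'.$$
If $\pi$ is greedy $\nu_0$-a.e., then $(\mathrm{Id}-\gamma P^\pi)(Q^\pi-Q)=\delta$. Hence
$$D\|G\|\ \ge\ -h\cdot G\ \ge\ \mathcal E-(1+\gamma)\eta'\sqrt{\mathcal E}.$$

By (10), $\mathcal E$ is nonincreasing along the limit path. It decreases at a rate bounded away from zero while it exceeds any fixed level above $(1+\gamma)^2\eta'^2$. Since $\mathcal E$ is bounded on $\Theta$, a single choice of $T$ brings every limit path below that level.

Apply this to windows ending at an arbitrary sequence of indices, and let $\eta'\downarrow\eta$. $\Box$

To pass from the Bellman error to the policy, we need a recurrence condition. It holds for $\epsilon$-greedy exploration in every finite communicating MDP.

**(C4)** Every action always has conditional probability at least $\epsilon/|A|$. There are a probability measure $\nu$ and constants $C,m$ such that $p(\cdot|z)\le C\nu$ and, under uniformly random actions,
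$$\sum_{j=1}^mP(X_j\in\cdot\mid Z_0=z)\ge\nu/C\quad\text{for all }z.$$

**Corollary 1** Assume (C1)–(C4), and let $\pi_n$ be greedy for $Q(\cdot\,;\theta_n)$.

1. Almost surely on the event that the iterates are bounded, $\limsup_n\|Q^*-Q^{\pi_n}\|_\infty\le K_0\eta$, where $K_0$ does not depend on the network.
2. If $Q$ is linear in $\theta$, with features that are linearly independent in $L^2(\nu\otimes\text{counting measure})$, then the iterates are a.s. bounded.
3. With a lookup table, $Q_n\to Q^*$ a.s. for every $\gamma$ and $\epsilon$.

**Proof:** By (C4) and the martingale law of large numbers, there is a constant $c>0$ such that a.s. every limit point $\mu$ of $\mu_n$ satisfies $\mu(dx,u)\ge c\,\nu(dx)$ for all $u$. Put
$$\Delta(\theta)=\int\max_u|\delta(x,u;\theta)|\,\nu(dx).$$
Theorem 3 then gives $\limsup_n\Delta(\theta_n)\le(1+\gamma)\eta/\sqrt c$.

For a greedy policy $\pi$ and an optimal policy $\pi^*$,
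$$Q^\pi-Q=\sum_{t\ge0}(\gamma P^\pi)^t\delta,\qquad Q^*-Q\le\sum_{t\ge0}(\gamma P^{\pi^*})^t\delta.$$
The terms with $t=0$ cancel on subtraction, so $0\le Q^*-Q^\pi\le2C\gamma\Delta/(1-\gamma)$. This proves the first claim.

For the second, let $\mathcal E_0$ be the Bellman error with zero rewards. If it vanishes under $\nu\otimes\text{counting measure}$, then $\operatorname{ess\,sup}|Q|\le\gamma\operatorname{ess\,sup}|Q|$, so $\theta=0$. Thus $\mathcal E_0(\cdot,\mu_n)$ is eventually bounded below on the unit sphere by a deterministic positive constant.

The mean of $Q(y,\cdot\,;\theta)$ under $\pi_{n,\theta}$ is within $(\log|A|)/n$ of $V(y;\theta)$. Positive homogeneity and the argument of Step 1, applied on the unit sphere, therefore give
$$\theta\cdot G_n(\theta)=\mathcal E_0(\theta,\mu_n)+o(1)\|\theta\|^2+O(1+\|\theta\|)$$
uniformly in $\theta$. So there is a deterministic $R_0$ such that, a.s. for all large $n$, we have $\theta\cdot G_n(\theta)\ge0$ whenever $\|\theta\|\ge R_0$.

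The function $\Phi(\theta)=((\|\theta\|-R_0)_+)^2$ has a Lipschitz gradient, which is a nonnegative multiple of $\theta$. Conditioning just before the replay draw gives
$$E_n\Phi(\theta_{n+1})\le\big(1+O(a(n)^2)\big)\Phi(\theta_n)+O(a(n)^2)+c_n,$$
where $c_n\ge0$ is adapted and a.s. eventually zero. Boundedness follows from (P4).

For a lookup table $\eta=0$. The residuals then tend to zero, and $\|Q_n-Q^*\|_\infty\le\|\delta(\cdot\,;Q_n)\|_\infty/(1-\gamma)\to0$. $\Box$

We add some comments on the assumptions.

1. Suppose the output layer is linear, and its inputs include the first $J$ members of a fixed sequence with dense span in $C(S\times A)$. Untrained random sigmoid units are an example. Then $Q(\cdot\,;\theta)$ and these $J$ functions lie in the span of $\nabla Q$. So $\eta$ is at most the largest distance from a $Q^\pi$ to their span. This tends to zero as $J\to\infty$, because the $Q^\pi$ form a relatively compact set. The rest of the network may have any depth and be trained in full.

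2. Assumption (C1) covers finite MDPs and continuous dynamics perturbed by noise with a density. It excludes deterministic dynamics on a continuum, such as the cartpole.

3. For nonlinear networks, boundedness of the iterates remains a hypothesis, as it is in [1].

### 4.1 Comparison with earlier schemes

Averaging over nearby transitions goes back at least to kernel-based reinforcement learning [14]. The kernel loss of [7] avoids double sampling by changing the objective, whereas Step 1 recovers the gradient of the true Bellman error. Step 3 and the policy bound adapt the residual arguments of approximate policy iteration [13]; see also [10] on stationary points. What Theorem 3 adds is a guarantee for the gradient iteration itself, along a single adaptively controlled trajectory.

## 5 Conclusions and future directions

We found the exact range of $\gamma$ and $\epsilon$ in which basic tabular FG-DQN always converges on-policy. This range excludes every discount factor used in the experiments of [1]. Drawing updates from the whole history removes the restriction and gives a global guarantee on the policy. Several questions remain.

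1. The MDP of Theorem 2 has very many states and actions. The threshold for a fixed number of actions, or for deterministic transitions, may be different.

2. Theorem 1 uses the same maximizer for the update and for the next action, and takes $M=1$. We have not proved it for the other variants covered by Theorem 2.

3. Theorem 3 gives no rate. By the lower bound of [6], rates for Bellman error minimization from single transitions must depend on the state space unless more structure is assumed.

4. Replay memories that grow like $1/a(n)$ lie between Theorems 2 and 3. They appear to lead to delay equations, which we have not studied.

## Appendix: Auxiliary results

**(P1)** ([4], Proposition 4.5.) Consider the finite-dimensional recursion, written coordinatewise,
$$R_{n+1}=(1-b_n)R_n+b_n(H_nR_n+w_n+u_n).$$
Suppose that:

- each coordinate of $b_n\ge0$ is adapted, with $\sum b_n=\infty$ and $\sum b_n^2<\infty$ a.s.;
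- $w_n$ has conditional mean zero and conditional second moment $O(1+\|R_n\|^2)$;
- $\|u_n\|=o(1+\|R_n\|)$ a.s.;
- $\|H_nR_n-R^*\|_\infty\le\beta\|R_n-R^*\|_\infty$ for a fixed $\beta<1$.

Then $R_n\to R^*$ a.s.

**(P2)** Suppose $b_n\in[0,1]$ eventually, $\sum b_n=\infty$, and $\sum c_n$ converges. Then $Y_{n+1}=(1-b_n)Y_n+c_n$ tends to zero. Indeed, with $t_n=\sum_{m\ge n}c_m\to0$, the sequence $Y_n'=Y_n+t_n$ satisfies $Y_{n+1}'=(1-b_n)Y_n'+b_nt_n$.

**(P3)** For finitely many Lipschitz functions of time, at a.e. time the derivative of their maximum equals the derivative of every function attaining it. This holds because their difference has a minimum there.

**(P4)** ([16].) Suppose nonnegative adapted sequences satisfy $E_n\Phi_{n+1}\le(1+b_n)\Phi_n+c_n$, with $\sum(b_n+c_n)<\infty$ a.s. Then $\Phi_n$ converges a.s. to a finite limit.
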